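# Exact Value of Greedy Draws in Stochastic Multi-armed Bandit Problem with Multiple Plays

Claude

*Autonomous unpublished manuscript*

## Abstract

A common design for the multiple-play bandit problem fills $L-1$ slots with the empirically best arms and explores with the last slot. We ask how much the greedy slots contribute to learning. Suppose that $L$ Bernoulli arms of mean $a$ are hidden among $K\gg L\gg 1$ arms, the others having mean $b<a$. A learner that sees one reward per round needs $K\log L/d(b,a)$ rounds to find them, where $d$ is the KL divergence. We prove that the greedy slots cut this time exactly in half, so together they are worth one additional exploring slot. With several levels of suboptimal arms, the cost of the best level is halved and the cost of the others is unchanged. In the two-level problem, the improved multiple-play Thompson sampling (IMP-TS) of Komiyama et al. (2015) attains our lower bound at every accuracy, without tuning. We also prove their conjecture that IMP-TS has asymptotically optimal regret.

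## 1 Introduction

In the stochastic multi-armed bandit (MAB) problem, a forecaster repeatedly chooses among $K$ arms with unknown reward distributions. Its performance is measured by the regret, the reward lost relative to always choosing optimally. Lai and Robbins (1985) determined the best possible logarithmic growth of the regret. Thompson sampling (TS), which draws the arm with the largest posterior sample (Thompson, 1933), attains it (Kaufmann et al., 2012; Agrawal and Goyal, 2013).

The draws of a bandit algorithm are usually divided into exploration and exploitation. However, an exploiting draw also returns a reward, and so it also carries information. When several arms are selected per round, such draws can supply almost all of the data.

### 1.1 Greedy slots in the multiple-play MAB problem

In the multiple-play problem the forecaster selects $L$ arms per round. It is often convenient to confine exploration to one slot.

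- **Example 1 (advertising):** a publisher shows the advertisements with the best click records and reserves one position for trials.
- **Example 2 (channel access):** one user searches for good channels while the others occupy the empirically best ones, which keeps communication low (Proutiere and Wang, 2019).

Anantharam et al. (1987) gave the asymptotic regret bound for multiple plays. Komiyama et al. (2015) proved that selecting the $L$ largest posterior samples attains it, and Luedtke et al. (2019) extended this to ties among the means. Komiyama et al. also proposed IMP-TS, which uses TS in one slot only, and conjectured that it is optimal too. One-slot algorithms based on confidence bounds are known to be optimal (Combes et al., 2015; Proutiere and Wang, 2019).

This theory assigns no value to the greedy slots. Indeed, the algorithm of Proutiere and Wang is optimal although it ignores the rewards of the greedy users. Work on purely greedy play shows that it can fail (Banihashem et al., 2023), and that it can succeed when near-optimal arms are abundant (Bayati et al., 2020). To our knowledge, the following question has not been studied: *how much exploration do the greedy slots save?*

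The difficulty is that the exploring slot controls which arms the greedy slots see. By leaving some arms underestimated, it can try to lower the bar for entering the greedy set and have other arms tested for free. A lower bound must cover all such strategies.

**Contribution:**

- **Exact value of the greedy slots:** for many plays and many more arms, we determine, including the leading constant, how long it takes to find all but $L^{1-x}$ optimal arms (Theorems 1 and 2). The greedy slots pay for half of the examination of the best suboptimal arms, and for a vanishing fraction of the rest.
- **Optimality of IMP-TS:** in the two-level problem, IMP-TS attains this bound for every $x\in(0,1]$ (Theorem 2). It also attains the asymptotic regret bound on every fixed instance, including those with ties (Theorem 3).

## 2 Problem Setup

Arm $i\in[K]$ has mean $\mu_i\in(0,1)$ and its own sequence of Bernoulli rewards, all independent given the means. At round $t$ the forecaster draws a set $I(t)$ of $L<K$ arms and observes the next reward of each. Let $N_i(t)$ count the draws of arm $i$ before round $t$. Let $\hat\mu_{i,s}$ be the average of its first $s$ rewards, and put $\hat\mu_i(t)=\hat\mu_{i,N_i(t)}$. The value $\hat\mu_{i,0}$ is any fixed number in $[0,1]$.

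Writing $\mu_{(l)}$ for the $l$-th largest mean, the regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\sum_{l=1}^L\mu_{(l)}-\sum_{i\in I(t)}\mu_i\Big).$$
We write $d(v,z)$ for the Bernoulli KL divergence and $d_+(v,z)=d(\min\{v,z\},z)$.

A draw of arm $i$ at round $t$ is **exploratory** if at least $L$ arms have empirical mean strictly larger than $\hat\mu_i(t)$. As a benchmark we use **blind** policies, in the spirit of Avner et al. (2012). A blind policy observes the reward of only one arm of its choice per round, and selects $I(t)$ freely from its past observations. For such a policy, $N_i(t)$ counts observations.

**Many-play model.** Fix $1>a>b_1>\dots>b_r>0$ and positive weights $q_1,\dots,q_r$ summing to one, and write $b=b_1$. Each arm independently receives a background mean $\beta_i$, equal to $b_k$ with probability $q_k$. A set $S^*$ of $L$ optimal arms is chosen uniformly and independently. Then $\mu_i=a$ for $i\in S^*$ and $\mu_i=\beta_i$ otherwise. A policy may know the parameters, but not $S^*$ or the $\beta_i$.

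Limits in this model are taken along any sequence with
$$L\to\infty,\qquad K/L\to\infty,$$
and "w.h.p." means with probability tending to one.

Let $M(t)=|S^*\setminus I(t)|$, which is also the number of suboptimal arms drawn. The regret of round $t$ lies between $(a-b)M(t)$ and $M(t)$. For $x\in(0,1]$ we study
$$D_x=\#\{t\ge1:\ M(t)>L^{1-x}\}.$$
In particular, $D_1$ is the total number of rounds in which two or more suboptimal arms are drawn simultaneously.

## 3 Lower Bounds

### 3.1 Bound for a fixed instance

A policy with subpolynomial regret on all instances satisfies
$$\mathbb E[\mathrm{Reg}(T)]\ge(1-o(1))\,C(\mu)\log T,\qquad C(\mu)=\sum_{i:\mu_i<\mu_{(L)}}\frac{\mu_{(L)}-\mu_i}{d(\mu_i,\mu_{(L)})}\tag{1}$$
(Anantharam et al., 1987; Luedtke et al., 2019). This bound describes the cost of confirming a set that is already correct. The greedy slots matter earlier, while the set is being found.

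### 3.2 Bound for many plays

Define
$$H_0=K\log L\sum_{k=1}^r\frac{q_k}{d(b_k,a)},\qquad H=K\log L\left(\frac{q_1}{2\,d(b_1,a)}+\sum_{k=2}^r\frac{q_k}{d(b_k,a)}\right).$$

**Theorem 1** (Lower bound). *Let $x\in(0,1]$ and $\eta>0$.*

*(a) A policy that makes at most $m\in[L]$ exploratory draws per round has $D_x\ge(x-\eta)H/m$ w.h.p.*

*(b) A blind policy has $D_x\ge(x-\eta)H_0$ w.h.p.*

Part (b) is the benchmark. For $r=1$, the quantity $H_0=2H$ is the sample size for sequential support recovery found by Malloy and Nowak (2014). They showed that it is necessary for coordinate-wise procedures and is attained by sequential probability ratio tests.

### 3.3 Necessary condition for an optimal algorithm

The intuition is as follows. To miss only a fraction $L^{-x}$ of the optimal arms, a policy must draw almost every suboptimal arm $i$ about $x\log L/d(\beta_i,a)$ times. Among the first $O(L)$ arms examined, $L$ will stay above any level slightly below $b$ forever. From then on, every draw made below that level is exploratory.

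An arm of mean $b$ spends half of its examination below that level on average, and a worse arm spends almost all of it there. To attain Theorem 1(a), an algorithm must therefore stop examining arms in time, and leave the draws above $b$ to the greedy slots.

## 4 Thompson Sampling with One Exploring Slot

**Algorithm 1: IMP-TS** (Komiyama et al., 2015). At each round $t$:

1. Let $G(t)$ be the $L-1$ arms with the largest $\hat\mu_i(t)$, breaking ties by any fixed rule.
2. For $i\notin G(t)$, independently sample $\theta_i(t)\sim\mathrm{Beta}\big(1+N_i(t)\hat\mu_i(t),\,1+N_i(t)(1-\hat\mu_i(t))\big)$.
3. Let $J(t)=\arg\max_{i\notin G(t)}\theta_i(t)$ and draw $I(t)=G(t)\cup\{J(t)\}$.

We also consider the **tuned rule**, which knows $a$ and instead takes
$$J(t)\in\arg\min_{i\notin G(t)}N_i(t)\,d_+(\hat\mu_i(t),a).$$
Both algorithms make at most one exploratory draw per round.

Neither algorithm deliberately passes work to the greedy slots. This happens by itself, because each missing optimal arm leaves a greedy slot to a suboptimal arm. While there are many such slots, they take up any arm whose empirical mean rises above $b$.

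## 5 Optimal Upper Bounds

**Theorem 2** (Exact learning time). *Let $x\in(0,1]$. Then $D_x/H\to x$ in probability for*

*(a) IMP-TS, if $r=1$;*

*(b) IMP-TS, for any $r$, if $x=1$ and $\log K/\log L\to1$;*

*(c) the tuned rule, for any $r$.*

Thus $xH$ is the optimal learning time with one exploring slot. For $r=1$, IMP-TS has
$$D_x=(1+o_P(1))\,\frac{xK\log L}{2\,d(b,a)}.$$
No one-slot policy is faster to first order, even if it knows $a$, $b$ and $x$, and every blind policy takes at least twice as long.

**Theorem 3** (Regret of IMP-TS). *For every $\mu\in(0,1)^K$, $L<K$ and $\epsilon>0$, there is a constant $C'$ such that IMP-TS satisfies*
$$\mathbb E[\mathrm{Reg}(T)]\le(1+\epsilon)\,C(\mu)\log T+C'\qquad\text{for all }T.$$
*Moreover, the expected number of rounds in which $G(t)$ is not a set of $L-1$ largest means is finite.*

Hence IMP-TS also matches (1).

## 6 Analysis

We first state the tools and then prove the theorems. All lemmas are proved in the Appendix.

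### 6.1 Additional notation

Let $w(t)=\theta_{J(t)}(t)$. Given $\delta>0$, a round is **deviant** if some drawn arm $i$ has $N_i(t)=0$ or $|\hat\mu_i(t)-\mu_i|>\delta$. Each arm is drawn at most once with a given count, so Hoeffding's inequality gives
$$\mathbb E[\#\text{deviant rounds}]\le K(1+\delta^{-2}).\tag{2}$$

In the many-play model put
$$\ell=\log L,\qquad n_i=\frac{\ell}{d(\beta_i,a)},\qquad \bar n=\frac{\ell}{d(b,a)},\qquad U_y(t)=\{i:N_i(t)\le yn_i\}.$$
The set $U_y(t)$ decreases with $t$. We have $n_i\le\bar n$, $\sum_in_i=(1+o_P(1))H_0$, $H_0\le2H$ and $K=o(H)$. Given $\eta>0$, define the constant $\varepsilon$ by $2\varepsilon K\bar n=\eta H$.

**Lemma 4** (Unexamined arms hide optimal arms). *Let $0<y<y_1<1$ and $\varepsilon>0$. Uniformly over $t$ and over policies, blind or not,*
$$\Pr\big[\,|U_y(t)|\ge\varepsilon K,\ M(t)<L^{1-y_1}\big]\to0 .$$

**Lemma 5** (The bar cannot be kept low). *Suppose that the arms' reward sequences and the policy's randomization are mutually independent. Fix $z\in(0,1)$, $\kappa>0$ and a set $S$ of arms. For $i\in S$, let $\rho_i$ be a finite stopping time of its reward sequence, and call $i$ buoyant if $\hat\mu_{i,s}>z$ for all $s>\rho_i$. Suppose that each $i\in S$ is buoyant with probability at least $\kappa$ given its first $\rho_i$ rewards.*

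*Then there is a random set of "early" arms, of expected size at most $2L/\kappa$, with the following property. For every other $i\in S$, each draw with $N_i(t)\ge\rho_i$ and $\hat\mu_i(t)\le z$ is exploratory.*

For a constant $h>0$ put $z^\pm=b\pm h/\sqrt\ell$. If $r\ge2$, put $z^\circ=(b_1+b_2)/2$. For an arm of mean $b$ let
$$\rho_i=\min\{s\ge1:\ s(\hat\mu_{i,s}-b)\ge h\sqrt\ell\},\tag{3}$$
which is finite almost surely. For $i\notin S^*$ define
$$c_i^+=\#\{1\le s\le yn_i:\hat\mu_{i,s}\le z^+\},$$
$$c_i^-=\begin{cases}\#\{\rho_i\le s\le yn_i:\hat\mu_{i,s}\le z^-\}&\text{if }\beta_i=b,\\ \#\{1\le s\le yn_i:\hat\mu_{i,s}\le z^\circ\}&\text{if }\beta_i<b.\end{cases}$$

**Lemma 6** (Time below the bar). *Let $y\in(0,1]$ and $\eta>0$. If $h$ is sufficiently small, then w.h.p.*
$$\sum_{i\notin S^*}c_i^-\ge(y-\eta)H\qquad\text{and}\qquad\sum_{i\notin S^*}c_i^+\le(y+\eta)H .$$

### 6.2 Proof of Theorem 1

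It suffices to prove the bounds with $5\eta$ in place of $\eta$, for $\eta<x/5$. Put $y=x-\eta$ and $y_1=x-\eta/2$, and choose $h$ by Lemma 6.

**Part (a).** Let $T=\lfloor(x-4\eta)H/m\rfloor$. We apply Lemma 5 twice.

First, condition on all the means. Let $S$ be the arms of mean $b$, let $z=z^-$, and use the stopping times (3). The random walk $s(\hat\mu_{i,s}-z^-)$ has drift $h/\sqrt\ell$ and is at least $h\sqrt\ell$ at time $\rho_i$. By Fact 11, we may take $\kappa=1-e^{-8h^2}$.

Second, if $r\ge2$, condition on $S^*$ only. The reward sequences are still independent. Take $S=[K]\setminus S^*$, $z=z^\circ$, and stopping times equal to zero. An arm of $S$ has mean $b>z^\circ$ with probability $q_1$, and a random walk with positive drift stays positive forever with positive probability. So $\kappa$ is again a positive constant.

The two applications produce $O(L)$ early arms in expectation, hence at most $\varepsilon K$ w.h.p. A suboptimal arm that is neither early nor in $U_y(T+1)$ has received at least $c_i^-$ exploratory draws by round $T$. Thus w.h.p., if $|U_y(T+1)|<\varepsilon K$, the number of exploratory draws is at least
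$$(y-\eta)H-2\varepsilon K\bar n=(x-3\eta)H>mT,$$
which is impossible. Therefore w.h.p.
$$|U_y(t)|\ge\varepsilon K\quad\text{for all }t\le T.\tag{4}$$
By (4) and Lemma 4, the expected number of rounds $t\le T$ with $M(t)\le L^{1-x}$ is $o(T)$. Since $T\to\infty$, we get $D_x\ge(x-5\eta)H/m$ w.h.p.

**Part (b).** Let $T=\lfloor(x-4\eta)H_0\rfloor$. If $|U_y(T+1)|<\varepsilon K$, the policy has made at least $y\sum_in_i-\varepsilon K\bar n$ observations, and this exceeds $T$ w.h.p. So (4) holds, and we conclude as before. ∎

### 6.3 Proof of Theorem 2

By Theorem 1(a), only the upper bound remains. Fix $\eta\in(0,1)$ and put
$$T=\lceil(x+7\eta)H\rceil,\qquad y=(1-\eta)x.$$
Choose $h$ by Lemma 6. Let $\delta,\gamma>0$ be small constants, with $b'=b+\delta<a-\delta$.

Call an optimal arm $j$ **regular** if
$$s\,d(\hat\mu_{j,s},a)\le(1+\gamma)x\ell\quad\text{for all }s\ge1\text{ with }\hat\mu_{j,s}\le b'.$$
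Put $\bar s=(1+\gamma)x\ell/d(b',a)$. A regular arm has $\hat\mu_{j,s}>b'$ for all $s>\bar s$. By the Chernoff bound, an optimal arm is irregular with probability at most
$$\sum_{s\ge1}\min\big\{L^{-(1+\gamma)x},\,e^{-s\,d(b',a)}\big\}=O\big(\ell L^{-(1+\gamma)x}\big).$$
By Markov's inequality, w.h.p. at most $L^{1-x}$ optimal arms are irregular.

Let $\mathcal E$ be the event that some regular arm $j$ has $N_j(T+1)\le\bar s$. We show that $\Pr[\mathcal E]\to0$ by counting rounds. On $\mathcal E$, fix such a $j$. The first class of rounds $t\le T$ is:

- **(A)** The round is deviant, or $j\in I(t)$.

In every other round the arm $i=J(t)$ is suboptimal. Otherwise two optimal arms, $i$ and $j$, would lie outside $G(t)$. Then $G(t)$ would contain a suboptimal arm $k$, and $b'\ge\hat\mu_k(t)\ge\hat\mu_i(t)\ge a-\delta$, a contradiction.

Each round $t\le T$ outside (A) belongs to at least one of the following classes:

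- **(B)** $N_i(t)\ge(1+\eta)xn_i$.
- **(C)** Either $yn_i<N_i(t)<(1+\eta)xn_i$, or both $i\in U_y(t)$ and $|U_y(t)|<\varepsilon K$.
- **(D)** $i\in U_y(t)$ and $\hat\mu_i(t)\le z^+$.
- **(E)** $|U_y(t)|\ge\varepsilon K$ and $\hat\mu_i(t)>z^+$.

Class (D) gives the main term. Class (E) consists of draws that could have been left to the greedy slots. Only the bound for (B) depends on how $J(t)$ is chosen.

**Lemma 7** (No over-examination). *In each case of Theorem 2, if $\delta$ and $\gamma$ are sufficiently small, then on $\mathcal E$ class (B) has $o_P(H)$ rounds.*

Class (A) has $o_P(H)$ rounds, by (2) and $\bar s=O(\ell)$. Since $U_y(t)$ decreases, class (C) has at most
$$\sum_i(2\eta n_i+1)+\varepsilon K(\bar n+1)\le5\eta H$$
rounds w.h.p. Class (D) has at most $\sum_{i\notin S^*} c_i^+\le(x+\eta)H$ rounds w.h.p., by Lemma 6.

For class (E), apply Lemma 4 with $y_1=1-\eta/2$. The expected number of its rounds with $M(t)<L^{\eta/2}$ is $o(T)$. In each of its remaining rounds, every arm of $I(t)$ has empirical mean at least $\hat\mu_i(t)>z^+$. So at least $L^{\eta/2}$ suboptimal arms are drawn with empirical mean above $z^+$. The expected total number of such draws is at most
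$$K\sum_{s\ge0}e^{-2sh^2/\ell}\le K\Big(1+\frac{\ell}{2h^2}\Big)=O(H).$$
Dividing by $L^{\eta/2}$, class (E) has $o_P(H)$ rounds.

Thus on $\mathcal E$, outside an event of vanishing probability, $T\le(x+6\eta+o(1))H$. This contradicts the choice of $T$, so $\Pr[\mathcal E]\to0$.

Outside $\mathcal E$, every regular arm has empirical mean above $b'$ at all rounds $t>T$. Consider such a round that is not deviant. If $G(t)$ contains a suboptimal arm, its empirical mean is at most $b'$, so all regular arms are in $G(t)$. If not, $M(t)\le1$. Hence $M(t)\le L^{1-x}$ in both cases, provided that at most $L^{1-x}$ optimal arms are irregular. By (2), $D_x\le T+o_P(H)$, and $\eta$ was arbitrary. ∎

### 6.4 Proof of Theorem 3

Now the instance is fixed.

**Lemma 8.** *Under IMP-TS, for every arm $j$ and $z\in(0,\mu_j)$, each of the following events occurs in a finite expected number of rounds:*

*(i) $j\notin I(t)$ and $w(t)\le z$;*

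*(ii) $j\notin G(t)$ and $\hat\mu_i(t)\le z$ for all $i\notin G(t)$.*

Let $3\delta$ be smaller than every mean and every nonzero difference of means. Call a round exceptional if it is deviant, or if for some $j$ event (i) holds with $z=\mu_j-\delta$ or event (ii) holds with $z=\mu_j-2\delta$. By (2) and Lemma 8, the expected number of exceptional rounds is finite. Each has regret at most $L$.

Consider any other round. If $k\in G(t)$, $j\notin G(t)$ and $\mu_k<\mu_j$, then every arm outside $G(t)$ has empirical mean at most
$$\hat\mu_k(t)\le\mu_k+\delta\le\mu_j-2\delta,$$
which is event (ii). So $G(t)$ is a set of $L-1$ largest means, and the second claim follows.

The largest mean outside $G(t)$ is then $\mu_{(L)}$, and the regret of the round is $\mu_{(L)}-\mu_{J(t)}$. If $J(t)=i$ with $\mu_i<\mu_{(L)}$, then $\hat\mu_i(t)\le\mu_i+\delta$. Since (i) fails, we also have $\theta_i(t)>\mu_{(L)}-\delta$.

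Put $s_i=\log T/d(\mu_i+\delta,\mu_{(L)}-\delta)$. At most $s_i+1$ such rounds have $N_i(t)<s_i$. By Fact 9, a given round is of this kind with $N_i(t)\ge s_i$ with probability at most $1/T$. So arm $i$ contributes at most $(\mu_{(L)}-\mu_i)(s_i+2)$ to the expected regret. Taking $\delta$ small completes the proof. ∎

## 7 Discussion

The greedy slots contribute nothing to the asymptotic regret constant, but they save an exactly computable share of the time needed to find the optimal arms. The saving is at most one half, so many greedy slots cannot replace many exploring slots. The proof of Theorem 1 with small $x$ shows that every one-slot policy incurs regret at least $KL^{1-o(1)}$ in its first $H$ rounds. The logarithmic term of Theorem 3 therefore dominates only once $\log T\ge L^{1-o(1)}$.

Two questions remain open.

- **Proportional plays:** our lower bound discards $O(L)$ early arms. If $L/K$ tends to a positive constant, these arms are not negligible, and we expect a larger saving.
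- **Several levels without tuning:** for $r\ge2$, we prove the optimality of IMP-TS only in case (b) of Theorem 2. Elsewhere the bound is attained by the tuned rule, which uses $a$.

## A Appendix

### A.1 Key facts

Let $p_{i,s}(z)$ be the probability that a posterior sample based on the first $s$ rewards of arm $i$ exceeds $z\in(0,1)$.

**Fact 9** (Posterior tails). *For all $s\ge0$,*
$$\frac{1-z}{s+1}\,e^{-s\,d_+(\hat\mu_{i,s},z)}\le p_{i,s}(z)\le e^{-s\,d_+(\hat\mu_{i,s},z)}.$$

Indeed, with $k=s\hat\mu_{i,s}$ we have $p_{i,s}(z)=\Pr[\mathrm{Bin}(s+1,z)\le k]$. This lies between $(1-z)F$ and $F$, where $F=\Pr[\mathrm{Bin}(s,z)\le k]$. The upper bound is Chernoff's. For the lower bound, if $k\le sz$ use $\Pr[\mathrm{Bin}(s,z)=k]\ge e^{-s\,d(\hat\mu_{i,s},z)}/(s+1)$. If $k>sz$, then $k$ is at least the median and $F\ge1/2$.

**Fact 10** (Consequence of Agrawal and Goyal, 2013, Lemma 2). *If $0<z<\mu_j$, then $\sum_{s\ge0}\mathbb E[1/p_{j,s}(z)-1]<\infty$.*

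**Fact 11** (Lundberg's inequality). *Let a random walk $Y_s$ have i.i.d. increments of mean $g>0$ taking values in an interval of length one. If $Y_0\ge v>0$, then the walk ever reaches $(-\infty,0]$ with probability at most $e^{-8gv}$.*

This holds because $e^{-8gY_s}$ is a supermartingale by Hoeffding's lemma. Bayati et al. (2020) use such ruin estimates to analyze purely greedy play.

### A.2 Proof of Lemma 4

Put $y_2=(y+y_1)/2$. Let $\Lambda_{i,s}$ be the likelihood ratio of mean $a$ against mean $\beta_i$ for the first $s$ rewards of arm $i$. Define
$$V=\{i\notin I(t):\ \Lambda_{i,N_i(t)}\ge L^{-y_2}\},$$
so that $M(t)\ge|V\cap S^*|$.

For a suboptimal arm, $\log\Lambda_{i,s}$ is a random walk with bounded increments and drift $-d(\beta_i,a)$. By Kolmogorov's inequality, it stays above $-y_2\ell$ for all $s\le yn_i$ with probability $1-O(1/\ell)$. So w.h.p. at most $\varepsilon K/4$ suboptimal arms fail to do so. This event involves neither $t$ nor the policy. On it, for large $L$, the inequality $|U_y(t)|\ge\varepsilon K$ implies
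$$|V|\ge\tfrac34\varepsilon K-2L\ge\varepsilon K/2 .$$

It remains to bound the probability of
$$\mathcal F=\{|V|\ge\varepsilon K/2,\ |V\cap S^*|<L^{1-y_1}\}.$$
Let $Q$ be the model in which each arm belongs to $S^*$ independently with probability $\pi=L/K$. Condition on the $\beta_i$, the history and $I(t)$, which together determine $V$. Under $Q$ the memberships remain independent, and each $i\in V$ belongs to $S^*$ with probability
$$\frac{\pi\Lambda_{i,N_i(t)}}{\pi\Lambda_{i,N_i(t)}+1-\pi}\ge\pi L^{-y_2}.$$
If $|V|\ge\varepsilon K/2$, the conditional mean of $|V\cap S^*|$ is at least $\varepsilon L^{1-y_2}/2$. This exceeds $2L^{1-y_1}$ for large $L$. The multiplicative Chernoff bound gives
$$Q(\mathcal F)\le\exp(-\varepsilon L^{1-y_2}/16).$$

Our model is $Q$ conditioned on $|S^*|=L$. Under $Q$, the size $|S^*|$ has mean and mode $L$ and variance at most $L$. Chebyshev's inequality therefore gives $Q(|S^*|=L)=\Omega(L^{-1/2})$. Hence $\Pr[\mathcal F]=O(\sqrt L)\,Q(\mathcal F)\to0$. ∎

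### A.3 Proof of Lemma 5

Say that $i\in S$ is *launched* at the round in which it is drawn with $N_i(t)=\rho_i$. Call it *early* if it is launched, and fewer than $L$ buoyant arms were launched at earlier rounds.

A buoyant arm has empirical mean above $z$ at all rounds after its launch. So from the launch of a non-early arm onward, at least $L$ other arms have empirical means above $z$. This gives the claimed property.

At most $L$ arms are launched per round, so at most $2L$ early arms are buoyant. Whether $i$ is early is determined by the other arms' sequences, the policy's randomization, and the first $\rho_i$ rewards of $i$. Given these, $i$ is buoyant with probability at least $\kappa$. Hence $\kappa\,\mathbb E[\#\text{early arms}]\le2L$. ∎

### A.4 Proof of Lemma 6

For an arm of mean $\beta_i<b$, the law of large numbers gives $\mathbb E[c_i^\pm\mid\beta_i]=(1+o(1))yn_i$.

For an arm of mean $b$, put $\sigma^2=b(1-b)$ and $s=\lceil v\ell\rceil$, with $v>0$ fixed. The central limit theorem and Donsker's theorem give
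$$\Pr[\hat\mu_{i,s}\le z^\pm]\to\Phi\Big(\pm\frac{h\sqrt v}{\sigma}\Big),\qquad \Pr[\rho_i>s]\to2\Phi\Big(\frac{h}{\sigma\sqrt v}\Big)-1,$$
where $\Phi$ is the standard normal distribution function. As $h\to0$, these limits tend to $1/2$ and $0$. Apply bounded convergence over $v\in(0,y/d(b,a)]$. For small $h$ and large $L$, both $\mathbb E[c_i^\pm\mid\beta_i]$ are then within $\eta n_i/4$ of $yn_i/2$.

Averaging over $\beta_i$, both sums have expectation within $(\eta/2+o(1))H$ of $yH$. Given $S^*$, each is a sum of independent terms bounded by $\bar n$. Its variance is thus at most $K\bar n^2=o(H^2)$, and Chebyshev's inequality finishes the proof. ∎

### A.5 Proof of Lemma 7

**Tuned rule.** A regular arm satisfies $s\,d_+(\hat\mu_{j,s},a)\le(1+\gamma)x\ell$ for all $s\le\bar s$. In a round outside class (A), the arm $i=J(t)$ was preferred to $j$, so
$$N_i(t)\,d(\beta_i+\delta,a)\le(1+\gamma)x\ell.$$
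For small $\delta$ and $\gamma$ this gives $N_i(t)<(1+\eta)xn_i$. Hence class (B) is empty.

**IMP-TS: choice of a level.** Put $\lambda=\log K/(x\ell)\ge1$. We claim that for small constants $\delta,\gamma$ and large $L$ there is $u\in(b',1)$, depending on $K$ and $L$, such that
$$(1+\eta)\frac{d(b_k+\delta,u)}{d(b_k,a)}\ge(1+\gamma)\lambda\qquad\text{for all }k,\tag{5}$$
$$(1+\gamma)\frac{d(v,u)}{d(v,a)}\le(1-\gamma)\lambda\qquad\text{for all }v\in[0,b'].\tag{6}$$

Suppose first that $\lambda\le1+\eta/2$. Take a constant $u\in(b,a)$ so close to $a$ that $(1+\eta)d(b_k,u)/d(b_k,a)>1+\eta/2$ for all $k$. Then (5) holds for small $\delta$ and $\gamma$. So does (6), because $d(v,u)/d(v,a)$ is bounded by a constant less than one on $[0,u]$.

Suppose next that $\lambda>1+\eta/2$. For large $L$, the hypotheses of Theorem 2 allow this only when $r=1$. Define $u\in(a,1)$ by
$$\frac{d(b',u)}{d(b',a)}=\frac{\lambda}{1+\eta/2}.$$
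Then (5) holds for small $\delta$ and $\gamma$, uniformly in $\lambda$, and so does (6) at $v=b'$. Moreover,
$$\frac{d(v,u)}{d(v,a)}=1+\frac{d(a,u)}{d(v,a)}+\frac{a-v}{d(v,a)}\log\frac{u(1-a)}{a(1-u)}.$$
This increases in $v\in[0,a)$, because $d(v,a)$ decreases and, by convexity, so does $d(v,a)/(a-v)$. Hence (6) holds for all $v\le b'$.

**Rounds with $w(t)>u$.** Consider a suboptimal arm with $N_i(t)\ge(1+\eta)xn_i$ and $\hat\mu_i(t)\le\beta_i+\delta$. By Fact 9 and (5), its sample exceeds $u$ with conditional probability at most $K^{-1-\gamma}$. So the expected number of rounds of class (B) with $w(t)>u$ is at most $TK^{-\gamma}=o(H)$.

**Rounds with $w(t)\le u$.** Let $j$ be any regular arm and let $s\le\bar s$. We have
$$s\,d_+(\hat\mu_{j,s},u)\le(1-\gamma)\log K.$$
If $\hat\mu_{j,s}\le b'$, this follows from regularity and (6). Otherwise the left side is at most $\bar s\,d(b',u)$, and we use (6) at $v=b'$.

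Also, (6) at $v=0$ gives $-\log(1-u)=O(\lambda)=o(\log K)$, and clearly $\log(s+1)=o(\log K)$. For large $L$, Fact 9 now yields
$$p_{j,s}(u)\ge K^{-1+\gamma/2}.$$

Condition on the means and on all reward sequences. Call round $t$ a *trial* for $(j,s)$ if $j\notin G(t)$, $N_j(t)=s$, and all other arms outside $G(t)$ have samples at most $u$. The sample $\theta_j(t)$ is drawn independently of the others. So at each trial it exceeds $u$ with probability $p_{j,s}(u)$. In that case $j$ is drawn and no further trial for $(j,s)$ occurs.

The probability of more than $K^{1-\gamma/4}$ trials is therefore at most $\exp(-K^{\gamma/4}/2)$ for large $K$. By a union bound, w.h.p. this happens for none of the at most $L(\bar s+1)$ pairs $(j,s)$.

On $\mathcal E$, every round of class (B) with $w(t)\le u$ is a trial for the chosen arm $j$ and some $s\le\bar s$. So w.h.p. there are at most $(\bar s+1)K^{1-\gamma/4}=o(H)$ such rounds. ∎

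### A.6 Proof of Lemma 8

**(i)** We use the comparison argument of Agrawal and Goyal (2013). Condition on the history, suppose $j\notin G(t)$, and write $p=p_{j,N_j(t)}(z)$. Let $\alpha$ be the probability that all other arms outside $G(t)$ have samples at most $z$. Event (i) has probability at most $\alpha(1-p)$, while $J(t)=j$ has probability at least $\alpha p$. So the expected number of occurrences is at most
$$\mathbb E\sum_t\Big(\frac1{p_{j,N_j(t)}(z)}-1\Big)\mathbf 1\{J(t)=j\}\le\sum_{s\ge0}\mathbb E\Big[\frac1{p_{j,s}(z)}-1\Big],$$
which is finite by Fact 10.

**(ii)** Choose $z'\in(z,\mu_j)$ and an integer $s_0$ with $Ke^{-s_0d(z,z')}\le1/2$. Event (ii) is determined by the history. When it holds, Fact 9 shows that with conditional probability at least $1/2$, no arm $i\notin G(t)$ with $N_i(t)\ge s_0$ has a sample above $z'$. In that case one of the following occurs:

- $N_{J(t)}(t)<s_0$, which happens in at most $Ks_0$ rounds.
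- Arm $j$ is drawn with $\hat\mu_j(t)\le z$, which has finite expected count by Hoeffding's inequality.
- $j\notin I(t)$ and $w(t)\le z'$, which has finite expected count by (i).

The expected count of event (ii) is at most twice the sum of these three bounds. ∎
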